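\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cl}{\textnormal{Cluster}}
\newcommand{\PF}{P_{\textnormal{F}}}
\newcommand{\Prot}{P_{\textnormal{rot}}}
\DeclareMathOperator{\tr}{tr}

\title{Selective inference for clustering\\ with unknown covariance in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test that compares two estimated clusters must allow for the fact that the clusters were found in the same data. For Gaussian noise, Yun and Barber gave an exact selective test when the covariance is an unknown multiple of the identity. Chen and Gao recently allowed an arbitrary positive definite covariance, provided that the two clusters contain more observations than there are features. We remove both restrictions. Our p-values are exactly uniform given the selection, for every clustering algorithm, every number of features, and every nonzero covariance matrix $\Sigma$. One of them is the tail probability of a truncated F distribution. We also prove that the tests have power in high dimensions. Under explicit conditions on the signal and on $\Sigma$, and none on the algorithm, the probability that two true clusters are found but not declared different tends to zero. After spectral clustering of $n$ points from two equal groups, we attain the sharp detection threshold $\|\mu-\mu'\|^4=16\tr(\Sigma^2)/n$, for high-dimensional isotropic noise and for all $\Sigma$ with stable rank much larger than $n$. The constant $16$ cannot be lowered, even by a test that knows $\Sigma$ and does not condition on the clustering.
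\end{abstract}

\section{Introduction}\label{sec:intro}

A clustering algorithm returns groups whether or not the population has any, and these groups differ by construction. Classical two-sample tests applied to them therefore reject far too often. Selective inference \citep{fithian2014} corrects this by calibrating the test conditionally on the event that the groups were selected.

To be specific, let $X\in\R^{n\times q}$ have independent rows $X_i\sim\cN(\mu_i,\Sigma)$, and let $C,C'\subseteq[n]$ be two estimated clusters, with $m=|C|+|C'|$ points in total. For known $\Sigma$, exact selective tests were developed by \citet{gao2024} for hierarchical clustering and by \citet{chen2023} for k-means. \citet{gonzalez2023} allow dependent rows, and obtain asymptotic guarantees when $\Sigma$ is overestimated. \citet{yun2023} obtained an exact test for $\Sigma=\sigma^2\Id_q$ with $\sigma$ unknown, which \citet{yun2024} extended to several pairs of clusters. \citet{yun2023} asked whether diagonal or arbitrary covariance matrices could be handled as well. The strongest answer we know of is due to \citet{chen2026}, whose tests are exact for any unknown $\Sigma\succ0$ when $q\le m-2$.

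This leaves out the case where the features are both numerous and correlated, as in gene expression studies. The restriction involves the size of the tested pair, so it can fail even when $n$ is much larger than $q$. SigClust \citep{liu2008} is designed for high-dimensional data, but it simulates from an estimated covariance and is not an exact conditional test.

In this paper we prove the following.
\begin{itemize}
\item Exact selective inference is possible for every $q$ and every $\Sigma\ne0$, singular or not (Theorem~\ref{thm:main}). This model contains those of \citet{yun2023} and \citet{chen2026}.
\item Our truncated F test has a power guarantee that is uniform over all clustering algorithms (Theorem~\ref{thm:any}).
\item A second exact test, which conditions on less, attains the sharp high-dimensional detection threshold (Theorem~\ref{thm:sharp}). In that setting, neither the unknown covariance nor the conditioning changes the threshold.
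\end{itemize}

Our construction joins two existing ideas. From \citet{chen2026} we take the idea of fixing the scatter matrix of the tested points and varying either one angle or a whole rotation. From \citet{lauter1996} and \citet{lauter1998} we take the observation that, for groups specified in advance, scores chosen using the total scatter matrix keep their classical null distributions; see also \citet{liang2000} and \citet{langsrud2005}. After clustering, the distribution of the scores is not enough, because the selection depends on all $q$ features. We need a decomposition of the entire data matrix, and we need to show that conditioning on it leaves enough information to reject.

Section~\ref{sec:background} reviews the existing tests and the obstacle in high dimensions. Section~\ref{sec:method} presents the method, Section~\ref{sec:power} studies its power, and Section~\ref{sec:discussion} discusses what remains open. All proofs are in the Appendix.

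\section{Background: isotropic noise or low dimension}\label{sec:background}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{The methods of \citet{yun2023} and \citet{chen2026}}

Fix disjoint nonempty sets $C,C'\subseteq[n]$ with $m\ge3$. Let $V\subset\R^n$ be the $(m-1)$-dimensional space of vectors that vanish outside $C\cup C'$ and sum to zero, and let $H$ be the orthogonal projection onto $V$. Define the unit vector
\begin{equation}\label{eq:v}
v=\sqrt{\frac{|C||C'|}{m}}\left(\frac{\one_C}{|C|}-\frac{\one_{C'}}{|C'|}\right)\in V
\end{equation}
and the projections $\cP_0=vv^\top$, $\cP_1=H-\cP_0$ and $\cP_2=\Id_n-H$. Then $\cP_0X$ is the variation between the two clusters and $\cP_1X$ is the variation within them. The remainder $\cP_2X$ records their pooled mean and the untested rows.

\begin{theorem}[{\citealp[Theorem 2]{yun2023}}]\label{thm:yb}
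Suppose that $\Sigma=\sigma^2\Id_q$ and that the $\mu_i$ for $i\in C\cup C'$ are all equal. Condition on $\Cl(X)$, on $\cP_2X$, on $\|HX\|_F$, and on the directions of $\cP_0X$ and $\cP_1X$. Then $(m-2)\|\cP_0X\|_F^2/\|\cP_1X\|_F^2$ has the $\textnormal{F}_{q,(m-2)q}$ distribution, truncated to the values that reproduce the clustering.
\end{theorem}

\citet{chen2026} condition on the scatter matrix
\[\Psi=X^\top HX\]
in place of its trace $\|HX\|_F^2$. When $q\le m-2$ and $\Sigma\succ0$, the polar factor $HX\Psi^{-1/2}$ is uniformly distributed under the null, and Hotelling's $T^2$ is a function of the angle between $v$ and its column space.

\subsection{Challenges in high dimensions}

If $q\ge m-1$ and $\Sigma\succ0$, the column space of $HX$ is all of $V$. The angle is then zero, and $T^2$ is undefined. Nor can another statistic imitate $T^2$, whose power is governed by the Mahalanobis distance between the groups.

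\begin{proposition}\label{prop:maha}
Let $q>n$, and consider any test that has level $\alpha$ whenever the rows are i.i.d.\ $\cN(0,\Sigma)$ with $\Sigma\succ0$. Fix a partition of $[n]$ into two groups and any $\Delta>0$. The infimum of the power of the test, over all $\Sigma\succ0$ and all pairs of group means at Mahalanobis distance $\Delta$, is at most $\alpha$.
\end{proposition}

We will therefore ask for validity under every $\Sigma$, but measure the signal by the Euclidean distance between the means, relative to the size of $\Sigma$.

\section{Proposed method: arbitrary covariance and dimension}\label{sec:method}

We assume that the rows of $X$ are independent, and we test
\[H_0(C,C'):\quad (X_i)_{i\in C\cup C'}\textnormal{ are i.i.d.\ }\cN(\mu,\Sigma)\textnormal{ for some $\mu\in\R^q$ and some nonzero $\Sigma\succeq0$}.\]
The other rows may have any distributions. In the models of \citet{yun2023} and \citet{chen2026}, this is the null hypothesis that they test.

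We write the selection event as $\{X\in\cE\}$, where $\cE\subseteq\R^{n\times q}$ is any Borel set. The usual choices are the set of $x$ for which $\Cl(x)$ is a given partition containing $C$ and $C'$, and the larger set $\{x:C,C'\in\Cl(x)\}$. The number of clusters $K$ is arbitrary.

\subsection{Decomposition of $X$}

Choose a loading matrix $A\in\R^{q\times r}$ such that $1\le r\le m-2$ and $A^\top\Psi A$ is invertible. Both $A$ and $r$ may be any measurable functions of $(\Psi,\cP_2X)$. For example, $A$ may consist of principal component loadings, of the tested rows or of all rows, with $r$ read off a scree plot. Our default is $r=1$, with $A=a$ a leading eigenvector of $\Psi$.

Let $\cU\subset V$ be the $r$-dimensional column space of the scores $HXA$, and let $\Theta$ be the angle between $v$ and $\cU$. Under the null, $0<\Theta<\pi/2$ almost surely. The normalized projection of $v$ onto $\cU$ can then be written as
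\[u=\cos\Theta\cdot v+\sin\Theta\cdot w,\]
for a unit vector $w\in V$ orthogonal to $v$. Let
\[O_h=\Id_n+(\cos h-1)(vv^\top+ww^\top)+\sin h\,(wv^\top-vw^\top)\]
be the rotation by the angle $h$ in the plane of $v$ and $w$. For $\theta\in(0,\pi/2)$, define
\begin{equation}\label{eq:path}
x(\theta)=O_{\theta-\Theta}X,\qquad Z=x(\pi/4).
\end{equation}
The plane is found from the $r$ scores, but all $q$ columns of $X$ are rotated. This keeps $\Psi$ and $\cP_2X$, and hence $A$, fixed along the path. We will see that $Z$ determines the whole path, so that $X=x(\Theta)$ is determined by $(\Theta,Z)$.

\subsection{The test statistics}

Our first statistic is
\[R=\frac{m-1-r}{r}\cot^2\Theta,\]
which is Hotelling's two-sample statistic for the scores $XA$, on the F scale. Its truncation set and p-value are
\[\cS=\{\theta\in(0,\pi/2):x(\theta)\in\cE\},\qquad
\PF=\frac{\int_{\cS\cap(0,\Theta]}\cos^{r-1}\theta\,\sin^{m-2-r}\theta\,d\theta}{\int_{\cS}\cos^{r-1}\theta\,\sin^{m-2-r}\theta\,d\theta}.\]

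When the clusters overlap, a single path may leave $\cE$ almost at once, so we also define a test that uses all rotations. Let $\cG$ be the group of orthogonal $n\times n$ matrices that fix every vector of $V^\perp$. Let
\[s(X)=\sqrt m\,\frac{HXa}{\|HXa\|}\]
be the standardized scores on the first principal component. Let $T(X)$ be the Kolmogorov distance between the empirical distribution of $(s_i(X))_{i\in C\cup C'}$ and $\cN(0,1)$. With $O$ drawn from the Haar distribution on $\cG$, set
\[\Prot=\PP_O\left\{T(OX)\ge T(X)\ \middle|\ OX\in\cE\right\}.\]
If the algorithm is randomized, we regard its seed as fixed when defining $\PF$. For $\Prot$, we instead rerun the algorithm on $OX$ with a fresh seed and condition on its making the same selection.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $q\ge1$ and $m\ge3$ be arbitrary. Suppose that $H_0(C,C')$ holds and that the selection event has positive probability.
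\begin{itemize}
\item[(a)] Conditional on $Z$ and on the selection event, $R$ has the $\textnormal{F}_{r,m-1-r}$ distribution truncated to $\{\frac{m-1-r}{r}\cot^2\theta:\theta\in\cS\}$. In particular, $\PF$ is uniform on $[0,1]$ given the selection event.
\item[(b)] The p-value $\Prot$ is also uniform on $[0,1]$ given the selection event.
\end{itemize}
\end{theorem}

For $q=1$, part (a) is Theorem~\ref{thm:yb}. For $q\le m-2$ and $A=\Id_q$, it gives a truncated Hotelling test, as in \citet{chen2026}. In general the algorithm may use every feature, and no estimate of $\Sigma$ is required.

\subsection{Computing the p-values}\label{sec:compute}

The p-value $\PF$ is a ratio of one-dimensional integrals. Each squared distance between two rows of $x(\theta)$ is a trigonometric polynomial in $\theta$ of degree at most two. Lloyd's algorithm proceeds by comparing linear combinations of these distances, and so do single, complete and average linkage on squared distances. The outcome of a comparison can change only at a root of a quartic in $\tan(\theta/2)$. For these algorithms and any $K$, we can therefore find $\cS$ by sweeping through $(0,\pi/2)$ and rerunning the algorithm whenever one of its comparisons changes.

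For $\Prot$, draw independent rotations until $B$ of them, $O^{(1)},\dots,O^{(B)}$, reproduce the selection. Under the null, $X$ and the $O^{(j)}X$ are conditionally exchangeable. Hence $(1+\#\{j:T(O^{(j)}X)\ge T(X)\})/(B+1)$ is a valid selective p-value for every $B$.

There is a useful simplification when $K=2$ and the algorithm is \emph{equivariant}, meaning that permuting the rows permutes the output (in distribution, if the algorithm is randomized). In this case $\cG$ contains all permutation matrices, and these leave $T$ unchanged. The law of $T(OX)$ given $\Cl(OX)$ then depends only on the cluster sizes, so
\begin{equation}\label{eq:sizes}
\Prot=\PP_O\left\{T(OX)\ge T(X)\ \middle|\ \Cl(OX)\textnormal{ has the same cluster sizes as }\Cl(X)\right\}.
\end{equation}
We write $p_{\textnormal{size}}$ for the probability, given the data and the observed clusters, of the conditioning event in \eqref{eq:sizes}.

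\section{Power}\label{sec:power}

We now consider two true groups $I,I'\subseteq[n]$ with $|I|+|I'|=m$, and
\begin{equation}\label{eq:alt}
X_i\sim\cN(\mu,\Sigma)\ \ (i\in I),\qquad X_i\sim\cN(\mu',\Sigma)\ \ (i\in I').
\end{equation}
Let $L$ and $\ell$ be the largest and smallest eigenvalues of $\Sigma\neq 0$, and define
\[F=\|\Sigma\|_F,\qquad b=\sqrt{\frac{|I||I'|}{m}}\,(\mu-\mu'),\qquad\lambda=\frac{\|b\|^2}{\sqrt m\,F}.\]
Limits are taken as $m\to\infty$, and all parameters, including $q$, may vary with $m$. We use two alternative signal conditions:
\begin{gather}
\|b\|^2\ge4\left(\sqrt m\,F+mL\right);\tag{S1}\label{S1}\\
\liminf\lambda>1,\qquad\frac{\sqrt m\,L}{F}=O(1),\qquad\frac{\sqrt m\,(L-\ell)}{F}\to0.\tag{S2}\label{S2}
\end{gather}
Condition \eqref{S1} allows any $\Sigma$. If the stable rank $F^2/L^2$ is at least $m$, it holds as soon as $\lambda\ge8$. The last two requirements in \eqref{S2} hold for every $\Sigma$ with $F^2/L^2\gg m$. They also hold for $\Sigma=\sigma^2\Id_q$ whenever $q/m$ is bounded away from zero.

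\subsection{Power after an arbitrary algorithm}

The set $\cS$ can be very irregular, and a large value of $R$ need not give a small p-value. The next result shows that this rarely matters when the selected clusters are the true ones.

\begin{theorem}\label{thm:any}
Assume \eqref{eq:alt} with $(I,I')=(C,C')$ and $\Sigma\succ0$, assume \eqref{S1}, and use the default $A=a$. Define
\[\Gamma=\frac{(b^\top\Sigma^{-1}b)\,(L\|b\|^2+F^2)}{\|b\|^4}.\]
Then $\Gamma\le(L/\ell)(1+\sqrt{q/m})$, and for every Borel set $\cE$ and every $\alpha\in(0,1)$,
\[\PP\{X\in\cE,\ \PF>\alpha\}\le10\log(1/\alpha)\sqrt{\frac{\Gamma}{m-2}}+\varepsilon_m,\]
where $\varepsilon_m\to0$ depends only on $m$.
\end{theorem}

For instance, suppose that $\Sigma$ has a bounded condition number and $q=o(m^3)$. Under \eqref{S1}, the conditional power then tends to one for any $K$ and for \emph{any} algorithm that selects the two true groups with probability bounded away from zero. For two equal groups with isotropic noise, \eqref{S1} is weaker than the minimax requirement for exact recovery \citep{ndaoud2022} by a factor of order at least $\sqrt{\log m}$.

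The proof compares two scales. Whatever $\cS$ is, the values of $\log\sin\theta$ at which the test fails to reject form a set of measure at most $\log(1/\alpha)/(m-2)$. Under the alternative, $\log\sin\Theta$ is spread over a much larger range, even after conditioning on $Z$.

\subsection{The sharp detection threshold}

We next consider signals that are too weak for exact recovery. We take $K=2$ and $m=n$, and the estimated clusters need not agree with $I,I'$. We require that the observed cluster sizes are not exponentially unlikely for rotated data:
\begin{equation}\label{eq:cond}
n^{-1}\log p_{\textnormal{size}}\to0\quad\textnormal{in probability}.
\end{equation}

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:alt} with $I\cup I'=[n]$, and let $K=2$.
\begin{itemize}
\item[(a)] Suppose that $|I|/n$ is bounded away from $0$ and $1$, that either \eqref{S1} or \eqref{S2} holds, and that the algorithm is equivariant and satisfies \eqref{eq:cond}. Then $\PP\{\Prot\le e^{-cn}\}\to1$ for some $c>0$.
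\item[(b)] Let $n$ be even and $\Sigma=\sigma^2\Id_q$, and fix $\lambda$ with $\lambda^2(1+4/n)<1$. Let $P$ be any p-value that is valid when the rows are i.i.d.\ $\cN(0,\sigma^2\Id_q)$. For each $\alpha\in(0,1)$, there is a model \eqref{eq:alt} with $|I|=|I'|$ and this value of $\lambda$ under which
\[\PP\{P\le\alpha\}\le\sqrt\alpha\,\left(1-\lambda^2(1+4/n)\right)^{-1/4}.\]
\end{itemize}
\end{theorem}

\begin{proposition}\label{prop:algs}
Under \eqref{eq:alt} with $I\cup I'=[n]$, condition \eqref{eq:cond} holds in each of the following cases.
\begin{itemize}
\item[(i)] The algorithm is spectral clustering, which splits the points by the signs of $s_i(X)$, and $|I|=|I'|$.
\item[(ii)] The algorithm has prescribed cluster sizes, as in balanced k-means.
\item[(iii)] The algorithm is arbitrary, but with probability $e^{-\sqrt n}$ its output is replaced by a random split. For this split, a size is drawn uniformly from $\{1,\dots,\lfloor n/2\rfloor\}$, and one cluster is a uniformly chosen subset of that size.
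\end{itemize}
\end{proposition}

For equal groups, $\lambda=1$ means $\|\mu-\mu'\|^4=16\tr(\Sigma^2)/n$. Above this level, for the covariances allowed by \eqref{S2}, the exact selective p-value after spectral clustering is exponentially small. Below it, no valid p-value tends to zero uniformly over the alternatives, even if the noise is known to be $\cN(0,\sigma^2\Id_q)$ and no conditional guarantee is required.

For isotropic noise, $\lambda=1$ is the familiar transition for principal components \citep{baik2005,benaych2012}, and part (b) adapts the second moment argument of \citet{banks2018}. What is new is that an exact conditional test attains this threshold with no knowledge of $\Sigma$.

Case (iii) extends the result to k-means and hierarchical clustering, after a modification that is almost never triggered. It is similar in spirit to the hybrid method of \citet{andrews2024}. The conditional guarantee then refers to the modified algorithm, a distinction that matters for cluster sizes whose null probability is about $e^{-\sqrt n}$ or smaller.

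\section{Discussion}\label{sec:discussion}

We have shown that exact selective inference for Gaussian clusters requires no assumption on the form of the covariance or on the number of features. We have also shown that the resulting tests can be optimal in high dimensions.

Several questions remain. Like the tests of \citet{yun2023} and \citet{chen2026}, ours rely on Gaussian noise and concern the hypothesis that all tested points share a mean. The sharp threshold is proved for $K=2$, and we have not verified \eqref{eq:cond} for unmodified k-means or linkage methods; for those, our guarantee is Theorem~\ref{thm:any}. When $\Sigma$ has a few dominant eigenvalues, the separation may appear only in a later principal component. Theorem~\ref{thm:main} permits several components, but we do not know how best to choose them. Finally, our power guarantees are asymptotic, and we have not studied small samples numerically.

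\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Under the null, $HX$ is independent of $\cP_2X$, and in an orthonormal basis of $V$ it has $m-1$ i.i.d.\ $\cN(0,\Sigma)$ rows. The law of $X$ is therefore invariant under $\cG$. So we may write $X=OX_0$, where $X_0$ has the law of $X$ and $O$ is an independent Haar element of $\cG$. The quantities $\Psi$, $\cP_2X$, $A$ and $r$ are invariant under $\cG$. Consequently $\cU=O\cU_0$, where $\cU_0$ is the score space of $X_0$.

\paragraph{Part (a).} We first check that $Z$ determines the path. Write $\cU=\textnormal{span}(u)\oplus\cU'$ with $\cU'\perp u$. The projection of $v$ onto $\cU$ is a multiple of $u$, so $\cU'$ is orthogonal to $v$, and hence also to $w$. The score space of $x(\theta)$ is thus
\[O_{\theta-\Theta}\,\cU=\textnormal{span}(\cos\theta\cdot v+\sin\theta\cdot w)\oplus\cU'.\]
This shows that $x(\theta)$ has angle $\theta$ and the same vector $w$ as $X$. In particular, $w$, $r$ and $x(\theta)=O_{\theta-\pi/4}Z$ are functions of $Z$, and so is $\cS$.

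Now condition on $X_0$. The vector $y=O^\top v$ is uniform on the unit sphere of $V$, and its angle with $\cU_0$ is $\Theta$. Write
\[y=\cos\Theta\cdot e+\sin\Theta\cdot e',\]
with unit vectors $e\in\cU_0$ and $e'\in V\cap\cU_0^\perp$. Representing $y$ as a normalized Gaussian vector shows that $\Theta$ is independent of $(e,e')$ and that $R\sim\textnormal{F}_{r,m-1-r}$. Equivalently, $\Theta$ has density proportional to $\cos^{r-1}\theta\sin^{m-2-r}\theta$.

We have $O^\top u=e$, and so $O^\top w=\sin\Theta\cdot e-\cos\Theta\cdot e'$. Substituting into the definition of $O_h$ gives
\[O^\top O_hO=Q_h:=\Id_n+(\cos h-1)(ee^\top+e'e'^\top)+\sin h\,(ee'^\top-e'e^\top).\]
Therefore $Z=\tilde OX_0$, where $\tilde O=OQ_{\pi/4-\Theta}$. Given $(\Theta,e,e')$, the matrix $O$ is uniform on the coset $\{O\in\cG:Oy=v\}$. Since $Q_{\pi/4-\Theta}^\top y=(e+e')/\sqrt2$, the matrix $\tilde O$ is then uniform on
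\[\{\tilde O\in\cG:\tilde O(e+e')/\sqrt2=v\}.\]
This law does not involve $\Theta$. As $\Theta$ is independent of $(e,e')$, it is independent of $Z$ given $X_0$.

The law of $\Theta$ given $(X_0,Z)$ thus depends only on $r$, which is a function of $Z$. So it is also the law of $\Theta$ given $Z$. Given $Z$, the selection event is $\{\Theta\in\cS\}$, and conditioning on it truncates this law to $\cS$. Finally, $\PF$ is the continuous distribution function of the truncated law evaluated at $\Theta$, so it is uniform.

\paragraph{Part (b).} Let $\kappa(x)\in[0,1]$ be the probability that the selection is made on input $x$; for a deterministic algorithm, $\kappa=\one_{\cE}$. Given $X_0$ and the selection event, $O$ has density proportional to $\kappa(OX_0)$ with respect to Haar measure. By the invariance of Haar measure, $\Prot$ is the survival function of $T(OX_0)$ under this law, evaluated at the observed value.

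It remains to check that $T(OX_0)$ has no atoms under Haar measure. The vector $s=s(OX_0)=Os(X_0)$ is uniform on a sphere in $V$, and $\dim V\ge2$. Hence each $s_i$ with $i\in C\cup C'$ has a continuous distribution. The statistic $T$ always equals one of the finitely many variables $|\Phi(s_i)-j/m|$, where $\Phi$ is the standard normal distribution function, and none of these has an atom.\qed

\subsection{The leading principal component}

Both power results use the following lemma. Put $d=m-2$, and define $v$, $V$ and $H$ from the true groups $I,I'$.

\begin{lemma}\label{lem:angle}
Assume \eqref{eq:alt}, and let $\Theta\in[0,\pi/2]$ be the angle between $v$ and the line spanned by $s(X)$. Under \eqref{S1}, with probability tending to one,
\begin{equation}\label{eq:tstar}
\tan\Theta\le t_*:=\frac{3\sqrt{d(L\|b\|^2+F^2)}}{\|b\|^2}<\sqrt3.
\end{equation}
Under \eqref{S2}, there is a constant $t$ such that $\PP\{\tan\Theta\le t\}\to1$.
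\end{lemma}

\begin{proof}
Take an orthonormal basis of $V$ that starts with $v$. In this basis, $HX$ has first row $\xi\sim\cN(b,\Sigma)$. Its other rows form the matrix $Y=N\Sigma^{1/2}$, where $N\in\R^{d\times q}$ is standard Gaussian and independent of $\xi$. The vector $s(X)$ corresponds to a leading eigenvector $(z_0,z)\in\R\times\R^d$ of
\[G=\begin{pmatrix}\|\xi\|^2&(Y\xi)^\top\\Y\xi&W\end{pmatrix},\qquad W=YY^\top.\]
The eigenvector equation gives $(\|G\|\Id_d-W)z=z_0Y\xi$. Hence, whenever $\|G\|>\|W\|$,
\begin{equation}\label{eq:gap}
\tan\Theta=\frac{\|z\|}{|z_0|}\le\frac{\|Y\xi\|}{\|G\|-\|W\|}.
\end{equation}

\emph{Step 1: an upper bound on $\|W\|$.} We use a Gaussian comparison in the style of \citet{gordon1985}. We have
\[\|W\|=\sup_{\|x\|=1,\ y\in\R^q}\left\{2x^\top N\Sigma^{1/2}y-\|y\|^2\right\}.\]
Let $g\in\R^q$ and $h\in\R^d$ be independent standard Gaussian vectors, and write $p=\Sigma^{1/2}y$. Between indices $(x,p)$ and $(x',p')$, the increment variance of $g^\top p+\|p\|h^\top x$ exceeds that of $x^\top Np$ by
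\[(\|p\|-\|p'\|)^2+2(1-x^\top x')(\|p\|\|p'\|-p^\top p')\ge0.\]
By the Sudakov--Fernique inequality, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum \citep{chatterjee2005}. Substituting $y=\Sigma^{1/2}g+y'$, we obtain
\begin{align}
\E\|W\|&\le\E\sup_{y'}\left\{\|\Sigma^{1/2}g\|^2-\|y'\|^2+2\|h\|\,\|\Sigma g+\Sigma^{1/2}y'\|\right\}\notag\\
&\le\E\left[\|\Sigma^{1/2}g\|^2+2\|h\|\|\Sigma g\|+L\|h\|^2\right]\le\tr\Sigma+2\sqrt d\,F+dL.\label{eq:EW}
\end{align}
The gradient of $N\mapsto\|N\Sigma N^\top\|$ has Frobenius norm at most $2\|N\Sigma\|$. Applying \eqref{eq:EW} with $\Sigma^2$ in place of $\Sigma$ gives $\E\|N\Sigma\|^2\le(F+\sqrt d\,L)^2$. The Gaussian Poincar\'e inequality now yields
\begin{equation}\label{eq:W}
\|W\|\le\tr\Sigma+2\sqrt d\,F+dL+O_P(F+\sqrt d\,L).
\end{equation}

\emph{Step 2: the case \eqref{S1}.} A variance calculation gives
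\begin{equation}\label{eq:xi}
\|\xi\|^2=\|b\|^2+\tr\Sigma+O_P(F+\sqrt L\,\|b\|).
\end{equation}
By the Poincar\'e inequality, a nonnegative $L$-Lipschitz function of a standard Gaussian vector lies within $O_P(L)$ of its root mean square. This applies to $\|\Sigma^{1/2}\xi\|$. Given $\xi$, we have $Y\xi\sim\cN(0,\|\Sigma^{1/2}\xi\|^2\Id_d)$, and so
\begin{equation}\label{eq:Yxi}
\|Y\xi\|=(1+o_P(1))\sqrt d\left(\sqrt{b^\top\Sigma b+F^2}+O_P(L)\right).
\end{equation}
Assume \eqref{S1}. Since $\|G\|\ge\|\xi\|^2$, \eqref{eq:W} and \eqref{eq:xi} give $\|G\|-\|W\|\ge(\frac12-o_P(1))\|b\|^2$. Since $L=o(\sqrt L\|b\|)$, \eqref{eq:Yxi} gives $\|Y\xi\|\le(1+o_P(1))\sqrt{d(L\|b\|^2+F^2)}$. By \eqref{eq:gap}, this proves the first inequality in \eqref{eq:tstar}. The second holds because $t_*^2\le9(\frac14+\frac1{16})<3$.

\emph{Step 3: the case \eqref{S2}.} Put $\omega=\sqrt d\,F$. By passing to subsequences, we may assume that $\|b\|^2/\omega\to\lambda_*\in(1,\infty]$ and $d\ell/\omega\to\eta<\infty$. Then also $dL/\omega\to\eta$. If $\lambda_*=\infty$, then \eqref{S1} eventually holds, so we assume $\lambda_*<\infty$. By \eqref{eq:W} and \eqref{eq:Yxi},
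\begin{equation}\label{eq:edge}
\frac{\|W\|-\tr\Sigma-d\ell}{\omega}\le2+o_P(1),\qquad\frac{\|Y\xi\|}{\omega}=\sqrt{1+\lambda_*\eta}+o_P(1).
\end{equation}

To bound $\|G\|$ from below, we run a fixed number $J$ of steps of a tridiagonal reduction. For isotropic noise, this is the reduction used by \citet{dumitriu2002} and \citet{bloemendal2013}. Start from $y_0=\xi$, and for $j=0,\dots,J-1$ do the following.
\begin{itemize}
\item Orthogonalize $\Sigma^{1/2}y_j$ against $f_0,\dots,f_{j-1}$, and write the result as $c_jf_j$ with $c_j\geq 0$, $\|f_j\|=1$.
\item Orthogonalize $Nf_j$ against $x_1,\dots,x_j$, and write the result as $\gamma_jx_{j+1}$ with $\gamma_j\geq 0$, $\|x_{j+1}\|=1$.
\item Set $y_{j+1}=Y^\top x_{j+1}$.
\end{itemize}
The rank of $\Sigma$ is at least $F^2/L^2\to\infty$, so these steps are almost surely well defined for large $m$.

Each vector by which we multiply $N$ or $N^\top$ is determined by what has already been revealed. Hence the block of $N$ orthogonal to all earlier $x$'s and $f$'s remains standard Gaussian. Moreover, $Nf_i\in\textnormal{span}(x_1,\dots,x_{i+1})$ for each $i$. It follows that $\gamma_j\sim\chi_{d-j}$ and
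\[N^\top x_{j+1}=\gamma_jf_j+\Pi_jg_j,\]
where $\Pi_j$ projects onto $\{f_0,\dots,f_j\}^\perp$ and $g_j$ is a standard Gaussian vector independent of the past. Since $\Sigma^{1/2}y_i\in\textnormal{span}(f_0,\dots,f_i)$, we get
\[y_i^\top y_{j+1}=0\quad(i<j),\qquad y_j^\top y_{j+1}=c_j\gamma_j.\]
Here $c_0\gamma_0=\|Y\xi\|$. The quantity $c_{j+1}=\|\Pi_j\Sigma(\gamma_jf_j+\Pi_jg_j)\|$ is $L$-Lipschitz in $g_j$, with conditional mean square at least $\|\Pi_j\Sigma\Pi_j\|_F^2\ge F^2-2(j+1)L^2$. Thus $c_{j+1}\ge F-O_P(L)$. For the diagonal terms,
\[\|y_{j+1}\|^2=\gamma_j^2f_j^\top\Sigma f_j+2\gamma_jf_j^\top\Sigma\Pi_jg_j+g_j^\top\Pi_j\Sigma\Pi_jg_j\ge d\ell+\tr\Sigma-O_P(F+\sqrt d\,L).\]

The compression of $G$ to the orthonormal vectors $(1,0),(0,x_1),\dots,(0,x_J)$ is the Gram matrix of $y_0,\dots,y_J$. Subtract $(\tr\Sigma+d\ell)\Id$ from this matrix and divide by $\omega$. By the preceding bounds, \eqref{eq:xi} and \eqref{eq:edge}, each entry of the result is at least the corresponding entry of
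\[M=\begin{pmatrix}\lambda_*-\eta&\sqrt{1+\lambda_*\eta}&&\\\sqrt{1+\lambda_*\eta}&0&1&\\&1&0&\ddots\\&&\ddots&\ddots\end{pmatrix},\]
up to an error $o_P(1)$. Consider the sequence with entries $\tau_0=1$ and $\tau_j=\sqrt{1+\lambda_*\eta}\,\lambda_*^{-j}$ for $j\ge1$. It is positive and square summable, and direct substitution gives $M\tau=(\lambda_*+1/\lambda_*)\tau$. We use $(\tau_0,\dots,\tau_J)$ in the Rayleigh quotient, and then let $J\to\infty$, to obtain
\[\frac{\|G\|-\tr\Sigma-d\ell}{\omega}\ge\lambda_*+\frac1{\lambda_*}-o_P(1).\]
Together with \eqref{eq:gap} and \eqref{eq:edge}, this gives
\[\tan\Theta\le\frac{\sqrt{1+\lambda_*\eta}}{\lambda_*+1/\lambda_*-2}+o_P(1).\]
By \eqref{S2}, $\lambda_*$ is bounded away from $1$ and $\eta$ is bounded, over all subsequences. The fraction is therefore bounded by a single constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

Write $D^2=b^\top\Sigma^{-1}b$, so that $\|b\|^2/L\le D^2\le\|b\|^2/\ell$. The lower bound gives $\Gamma\ge1$ and $D^2\ge4d$. The upper bound gives the stated estimate of $\Gamma$, because $F^2/(L\|b\|^2)\le F/(L\sqrt m)\le\sqrt{q/m}$.

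\emph{Step 1: the acceptance set is small.} Fix $Z$. Let $\nu(d\theta)=\sin^{d-1}\theta\,d\theta$ and $k(\theta)=\nu(\cS\cap(0,\theta])$. The event $\{X\in\cE,\ \PF>\alpha\}$ is the event that $\Theta$ lies in
\[\mathcal B=\{\theta\in\cS:k(\theta)>\alpha\nu(\cS)\}.\]
We may assume $\nu(\cS)>0$, since $\Theta$ has a conditional density (see Step 2). For every $\theta$ we have $k(\theta)\le\nu((0,\theta])\le\sin^d\theta/(d\cos\theta)$. Hence
\begin{equation}\label{eq:thin}
d\int_{\mathcal B}\cot\theta\,d\theta\le\int_{\mathcal B}\frac{\nu(d\theta)}{k(\theta)}=\int_{\alpha\nu(\cS)}^{\nu(\cS)}\frac{dk}{k}=\log(1/\alpha).
\end{equation}

\emph{Step 2: the angle is spread out.} Take as reference the null distribution in which $\mu$ and $\mu'$ are both replaced by their weighted average. The likelihood ratio of the alternative to this null is $\exp(v^\top X\Sigma^{-1}b-D^2/2)$. By the proof of Theorem~\ref{thm:main}, the density of $\Theta$ given $Z$ under the alternative is therefore
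\[f(\theta)\propto\sin^{d-1}\theta\cdot e^{\psi(\theta)},\qquad\psi(\theta)=v^\top x(\theta)\Sigma^{-1}b.\]
Since $v^\top O_h=\cos h\cdot v^\top-\sin h\cdot w^\top$, we have $\psi''=-\psi$. Also $|\psi|\le\beta:=\|HX\Sigma^{-1}b\|$, and $\beta$ is a function of $Z$ because it is invariant under $\cG$.

Fix $\theta\le\pi/3$, and put $\Lambda=4d/\sin^2\theta+\beta$. On $(\theta/2,3\theta/2)$ we have $(\log f)''\ge-\Lambda$, and $\Lambda^{-1/2}\le\theta/2$. For $0<h<\Lambda^{-1/2}$, it follows that
\[f(\theta+h)+f(\theta-h)\ge2\sqrt{f(\theta+h)f(\theta-h)}\ge2e^{-\Lambda h^2/2}f(\theta)\ge f(\theta).\]
Integrating over $h$ gives $f(\theta)\le\sqrt\Lambda$. As $\cos\theta\ge1/2$, we conclude that
\begin{equation}\label{eq:spread}
f(\theta)\le2\sqrt{4d+\beta\sin^2\theta}\,\cot\theta\qquad(0<\theta\le\pi/3).
\end{equation}

\emph{Step 3: conclusion.} The vector $HX\Sigma^{-1}b$ equals $D^2v$ plus $D$ times a standard Gaussian vector in $V$. So $\beta\le D^2+2D\sqrt d\le2D^2$ with probability tending to one. By Lemma~\ref{lem:angle}, also $\tan\Theta\le t_*<\tan(\pi/3)$ with probability tending to one. Neither event involves $\cE$ or $\alpha$, and both limits hold along every sequence of parameters satisfying \eqref{S1}. The total failure probability is thus at most some $\varepsilon_m\to0$.

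When $\beta\le2D^2$, we have $\beta t_*^2\le18d\Gamma$. In that case, \eqref{eq:thin} and \eqref{eq:spread} give
\[\PP\{\Theta\in\mathcal B,\ \tan\Theta\le t_*\mid Z\}\le\frac{2\sqrt{4d+18d\Gamma}}{d}\log(1/\alpha)\le10\log(1/\alpha)\sqrt{\Gamma/d}.\]
Averaging over $Z$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Part (a).} Here $H$ is the centering matrix, so $s(X)$ and $T(X)$ do not depend on the estimated clusters. Define $v$ and $\cP_1$ from the true groups, and put $\rho=v^\top s(X)/\sqrt n$. By Lemma~\ref{lem:angle}, there is $\rho_0>0$ such that $|\rho|=\cos\Theta\ge\rho_0$ with probability tending to one.

The law of $X$ is invariant under those $O\in\cG$ that fix $v$, and $s(OX)=Os(X)$. We may therefore write
\begin{equation}\label{eq:scores}
s(X)=\rho\sqrt n\,v+\sqrt{1-\rho^2}\cdot\sqrt n\,\frac{\cP_1g}{\|\cP_1g\|},
\end{equation}
where $g\sim\cN(0,\Id_n)$ is independent of $\rho$. By the Glivenko--Cantelli theorem, the entries of $\sqrt n\,\cP_1g/\|\cP_1g\|$ in each group have an empirical distribution function within $o_P(1)$ of $\Phi$. Hence the empirical distribution of the $s_i(X)$ is within Kolmogorov distance $o_P(1)$ of the law, for the given $\rho$, of
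\begin{equation}\label{eq:mixture}
\rho\zeta+\sqrt{1-\rho^2}\,\zeta'.
\end{equation}
Here $\zeta$ is a uniformly chosen entry of $\sqrt n\,v$, and $\zeta'\sim\cN(0,1)$ is independent of $\zeta$.

For $\rho\ne0$, the law \eqref{eq:mixture} is not $\cN(0,1)$. Otherwise, dividing characteristic functions would show that the two-point variable $\zeta$ is Gaussian. The law is weakly continuous in $(\rho,|I|/n)$, and these parameters lie in a compact set on which $|\rho|\ge\rho_0$ and $0<|I|/n<1$. Its Kolmogorov distance from $\cN(0,1)$ is therefore bounded away from zero. Thus $\PP\{T(X)\ge\epsilon\}\to1$ for some $\epsilon>0$.

For Haar distributed $O$ and any fixed $X$, the vector $s(OX)$ has the law of $((g_i-\bar g)/\hat\sigma)_{i\le n}$, where $\hat\sigma^2=n^{-1}\sum_i(g_i-\bar g)^2$. In this representation, with $\Phi_n$ the empirical distribution function of the $g_i$,
\[T(OX)\le\sup_x|\Phi_n(x)-\Phi(x)|+\sup_x|\Phi(\bar g+\hat\sigma x)-\Phi(x)|.\]
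The Dvoretzky--Kiefer--Wolfowitz inequality controls the first term, and Gaussian and $\chi^2$ tail bounds control the second. So there is $c>0$ such that $\PP_O\{T(OX)\ge\epsilon\}\le e^{-2cn}$ for large $n$. By \eqref{eq:sizes} and \eqref{eq:cond}, $\Prot\le e^{-2cn}/p_{\textnormal{size}}\le e^{-cn}$ with probability tending to one.

\paragraph{Part (b).} We may take $\sigma=1$, so that $\|b\|^4=\lambda^2nq$. Let the mean matrix be $\|b\|ve^\top$. Here $e$ is uniform on the unit sphere of $\R^q$, and $\sqrt n\,v$ is an independent, uniformly chosen sign vector with sum zero. Let $\mathcal L$ be the likelihood ratio of this mixture to the null, and let $(v',e')$ be an independent copy of $(v,e)$. Using $\E\exp(t\,e^\top e')\le\exp(t^2/(2q))$, we find
\[\E_0\mathcal L^2=\E\exp\left(\|b\|^2\,v^\top v'\,e^\top e'\right)\le\E\exp\left(\lambda^2n\,(v^\top v')^2/2\right).\]

Let $k=n/2$, and let $S_j$ be the sum of the first $j$ entries of $\sqrt n\,v'$. Then $v^\top v'$ has the law of $2S_k/n$. The Doob martingale of $S_k$ is $kS_j/(n-j)$, and its $j$th increment has conditional range at most $2k/(n-j)$. Since $\sum_{j\le k}k^2/(n-j)^2\le1+n/4$, Hoeffding's lemma gives
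\[\E\exp(t\,v^\top v')\le\exp\left(\frac{t^2(n+4)}{2n^2}\right)\qquad(t\in\R).\]
Integrating over $t\sim\cN(0,\lambda^2n)$ yields $\E_0\mathcal L^2\le(1-\lambda^2(1+4/n))^{-1/2}$. By the Cauchy--Schwarz inequality, the average of $\PP\{P\le\alpha\}$ over the mixture is at most $(\alpha\,\E_0\mathcal L^2)^{1/2}$. Some member of the mixture must satisfy the same bound.\qed

\subsection{Proof of Proposition~\ref{prop:maha}}

Define $v$ from the given partition as in \eqref{eq:v}. Let the first $q-1$ columns of $X$ form a standard Gaussian matrix $N$. Let the last column be $Nc+g+Dv$, where $c\in\R^{q-1}$, $D\ge0$, and $g\sim\cN(0,\Id_n)$ is independent of $N$. The rows share a covariance $\Sigma\succ0$ with $(\Sigma^{-1})_{qq}=1$. The choice $D=0$ gives a null distribution. For groups of sizes $n_1,n_2$, the choice $D=\Delta\sqrt{n_1n_2/n}$ gives Mahalanobis distance $\Delta$, whatever $c$ is.

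Now draw $c\sim\cN(0,\tau^2\Id_{q-1})$. Given $N$, the last column is $\cN(Dv,\Id_n+\tau^2NN^\top)$. Since $q-1\ge n$, we have $NN^\top\succ0$ almost surely. By dominated convergence, the total variation distance between the mixtures for the two values of $D$ tends to zero as $\tau\to\infty$. The test has level $\alpha$ under the null mixture, so its average power is at most $\alpha+o(1)$.\qed

\subsection{Proof of Proposition~\ref{prop:algs}}

In case (ii) we have $p_{\textnormal{size}}=1$, and in case (iii) we have $p_{\textnormal{size}}\ge e^{-\sqrt n}/n$.

In case (i), the law \eqref{eq:mixture} is symmetric and has no atom at zero. By \eqref{eq:scores}, the number of positive scores is therefore $n/2+o_P(n)$. The vector $s(OX)$ is distributed as a positive multiple of $g-\bar g\one$, where $g\sim\cN(0,\Id_n)$. So it suffices to prove that, for every sequence $k=n/2+o(n)$,
\[p_k:=\PP\left\{\#\{i:g_i>\bar g\}=k\right\}\ge e^{-o(n)}.\]
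The law of $g-\bar g\one$ is the law of $g$ given $\sum_ig_i=0$. Bayes' formula gives
\[p_k=\binom nk2^{-n}\sqrt{2\pi n}\,f(0),\]
where $f$ is the density of $U=\sum_{i\le k}|g_i|-\sum_{i>k}|g_i|$. We have $\binom nk2^{-n}=e^{-o(n)}$, so it remains to bound $f(0)$.

Consider the tilted density $f_t(x)=e^{tx}f(x)/\E e^{tU}$. It is the density of a sum of $n$ independent normal variables of unit variance, each truncated to a half-line. Hence it is log-concave, with variance at most $n$. Its mean is $k\,h(t)-(n-k)\,h(-t)$, where $h(t)$ is the mean of $\cN(t,1)$ truncated to $(0,\infty)$. Since $h$ is strictly increasing and $k/n\to1/2$, this mean vanishes at some $t\in[-1,1]$ for large $n$.

A density with variance at most $n$ has supremum at least $(12n)^{-1/2}$. A log-concave density on $\R$, evaluated at its mean, is at least $1/e$ times its supremum \citep{fradelizi1997}. By Jensen's inequality, $\E e^{tU}\ge e^{-|\E U|}\ge e^{-|2k-n|}$. Therefore
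\[f(0)=f_t(0)\,\E e^{tU}\ge\frac{e^{-|2k-n|}}{e\sqrt{12n}}=e^{-o(n)},\]
as required.\qed

\end{document}
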